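# The Price of Width in Combinatorial Pure Exploration with Few Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed-budget combinatorial pure exploration with $n$ Gaussian arms when the learner has only $B\ge2$ phases of interaction. With logarithmically many phases, the sample bound $\mathrm{width}(\mathcal M)^2\mathbf H$ is known to improve, up to logarithms, to an instance-wise Gaussian complexity $\Gamma$ that does not involve the exchange width. We show that the width returns when phases are limited. Over classes of width at most $L$, the optimal worst-case overhead above $\Gamma$ at constant error probability is
$$\min\big\{n^{1/B}L^{2-2/B},\ n^{3/(B+2)}\big\},$$
up to factors polynomial in $B$ and $\log n$, provided that $L\ge 8B^3\lceil\log_2n\rceil$. The lower bound holds on instances where $\Gamma$ and $\mathbf H$ agree up to such factors. For classes of unrestricted width and fixed $B$, we also show that the worst-case loss in the error exponent is $\Theta(n^{2/(B+1)})$. The lower bounds allow unlimited computation. Only the upper bound $n^{1/B}L^{2-2/B}$ is shown to be oracle-efficient.

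## 1 Introduction

In combinatorial pure exploration, a learner samples $n$ arms in order to find the set of largest total mean in a class $\mathcal M$. The paper [1] measures an instance by its hardness $\mathbf H$, and a class by the size of its exchange sets, called its width. Its fixed-budget algorithm CGapKill uses $n$ phases and $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$ samples. Its authors conjecture that the size of exchange sets also enters the lower bound.

Both resources have since been reduced. Katz-Samuels et al. [7] use $O(\log n)$ phases and $\tilde O(\Gamma+n)$ samples. Up to logarithms, their complexity $\Gamma$ lies between $\mathbf H$ and $\mathrm{width}(\mathcal M)^2\mathbf H$. So when $\Gamma\approx\mathbf H$, a sufficiently adaptive learner pays nothing for the width.

We determine how far these two improvements can be combined. For Gaussian rewards, $B\ge2$ phases and a width bound $L\ge8B^3\lceil\log_2n\rceil$, there are two regimes.

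- For $L\le n^{1/(B+2)}$, the optimal worst-case overhead above $\Gamma$ is $\tilde\Theta\big(L^2(n/L^2)^{1/B}\big)$. A $B$-phase version of CGapKill attains it. Thus the squared width of [1] is needed even on instances with $\Gamma=\tilde O(\mathbf H)$.
- For larger $L$, the overhead saturates at $\tilde\Theta(n^{3/(B+2)})$.

For example, two phases cost a factor $\tilde\Theta(\min\{L\sqrt n,n^{3/4}\})$, whereas $\tilde O(\sqrt n)$ suffices for top-$k$ selection.

The difficulty in the lower bound is to make the learner lose a factor $L^2$ between every two phases, within a single class of width $L$. Stacking gadgets directly would multiply their widths. We use a tree of secret-shared pointers whose constraints can be switched off by a local change, so that the widths only add.

### 1.1 Related Work

Chen et al. [4] introduced an instance-wise lower bound, denoted $\rho$ below, and showed that it can exceed $\mathbf H$ by a factor $\Omega(n)$. That effect is absent from the instances of our main lower bound, where $\mathbf H$, $\rho$ and $\Gamma$ nearly coincide.

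Agarwal et al. [2] study limited adaptivity with a known gap. For best-arm identification, Tao et al. [12] prove that overhead $\alpha\le n^{0.2}$ requires $\Omega(\log n/(\log\log n+\log\alpha))$ rounds. Karpov and Zhang [6] achieve overhead $\tilde O(n^{1/B})$ for top-$k$ selection and coarse ranking. We know of no earlier lower bound above $n^{1/B}$ for exact fixed-budget identification in our model. Tuynman and Degenne [13] study a different cost of batching, which arises from the unknown scale of the gaps under fixed confidence. Maiti et al. [8] separate nonadaptive from adaptive sampling in linear bandits.

Our first algorithm is CGapKill with a geometric elimination schedule, as in [6]. Our second is Fixed Budget Peace [7] with a uniform first phase and faster elimination. The lower bounds draw on pointer chasing [10], Reed–Solomon secret sharing [9, 11], the simulation of noisy observations by erasures [5], and the device of publishing arms [12].

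**Notations.** We write $\triangle$ for symmetric difference and $y(M)=\sum_{e\in M}y(e)$. For an allocation $\boldsymbol\tau$, the vector $\boldsymbol\xi_{\boldsymbol\tau}$ has independent coordinates $\mathcal N(0,1/\tau_e)$. The letter $C$ denotes an absolute constant. Tildes hide factors polynomial in $\log n$ and, where it is a parameter, in $B$.

## 2 Pure Exploration with Few Phases

**Problem formulation.** A class $\mathcal M\subseteq2^{[n]}$ with at least two members is known to the learner. A pull of arm $e$ returns an independent sample from $\mathcal N(w(e),1)$. We assume that $M_*=\arg\max_{M\in\mathcal M}w(M)$ is unique.

At the start of each phase, a *$B$-phase algorithm with budget $T$* chooses how often to pull every arm. The choice may depend on earlier rewards and on private randomness. After at most $B$ phases and $T$ pulls in total, it returns a set $\mathsf{Out}$.

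**Width.** We use an equivalent form of the definition in [1]. We have $\mathrm{width}(\mathcal M)\le L$ if, for all $M,M'\in\mathcal M$ and $e\in M\triangle M'$, there is a set $b$ with
$$e\in b\subseteq M\triangle M',\qquad |b|\le L,\qquad M\triangle b\in\mathcal M,\qquad M'\triangle b\in\mathcal M.\tag{1}$$

**Complexity measures.** Let $\mathrm{gap}(M)=w(M_*)-w(M)$ and $\Delta_e=\min\{\mathrm{gap}(M):e\in M\triangle M_*\}$, with $\min\emptyset=\infty$. Define the seminorm
$$\|\boldsymbol y\|_{\boldsymbol w}=\max_{M\ne M_*}\frac{|y(M)-y(M_*)|}{\mathrm{gap}(M)}.$$
The three measures are
$$\mathbf H=\sum_e\Delta_e^{-2},\qquad \Gamma=\min\Big\{\sum_e\tau_e:\ \mathbb E\|\boldsymbol\xi_{\boldsymbol\tau}\|_{\boldsymbol w}\le1\Big\},$$
$$\rho=\min\Big\{\sum_e\tau_e:\ \sum_{e\in M\triangle M_*}\frac1{\tau_e}\le\mathrm{gap}(M)^2\ \text{ for all }M\in\mathcal M\Big\}.$$
In such programs, arms that do not affect the constraints receive $\tau_e=0$. Up to a constant factor, $\Gamma$ is the quantity $\gamma^*+\rho^*$ of [7].

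**Fact 1.** *We have $\mathbf H\le\rho\le\frac\pi2\Gamma$ and $\Gamma\le2\log(2n)\,\mathrm{width}(\mathcal M)^2\mathbf H$.*

**The price of $B$ phases.** Let $\Psi(n,L,B)$ be the infimum of the numbers $Q$ with the following property. For every class on $n$ arms of width at most $L$ and every $T\ge2Bn$, some $B$-phase algorithm with budget $T$ errs with probability at most $1/4$ on every $\boldsymbol w$ with $Q\Gamma\le T$.

## 3 Algorithms and Main Result

Throughout, let
$$P_1=n^{1/B}L^{2-2/B},\qquad P_2=n^{3/(B+2)},\qquad P=\min\{P_1,P_2\}.$$
Note that $P_1\le P_2$ exactly when $L\le n^{1/(B+2)}$. In both algorithms, the empirical means $\bar{\boldsymbol w}$ use only the samples of the current phase.

**Algorithm 1 (elimination of arms).** Let $n_t=n(L^2/n)^{t/B}$. Initially all arms are active and $\mathcal M_1=\mathcal M$. In phase $t=1,\dots,B$:

1. Pull each active arm $\lceil T/(2Bn_{t-1})\rceil$ times.
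2. Find $M_t\in\arg\max_{M\in\mathcal M_t}\bar w(M)$. If $t=B$, return it.
3. For each active $e$, compute $\hat\Delta_e=\bar w(M_t)-\max\{\bar w(M):M\in\mathcal M_t,\ e\in M\triangle M_t\}$.
4. Keep active the $\lfloor n_t\rfloor$ arms with smallest $\hat\Delta_e$. Let $\mathcal M_{t+1}$ consist of the sets of $\mathcal M_t$ that agree with $M_t$ on all other arms.

Inactive arms do not affect comparisons within $\mathcal M_t$. The algorithm makes $O(nB)$ calls to the constrained oracle of [1].

**Algorithm 2 (elimination of sets).** For $\mathcal Z\subseteq\mathcal M$, define
$$\|\boldsymbol y\|_{\mathcal Z}=\max_{M,M'\in\mathcal Z}|y(M)-y(M')|,\qquad G(\mathcal Z)=\min\Big\{\sum_e\tau_e:\ \mathbb E\|\boldsymbol\xi_{\boldsymbol\tau}\|_{\mathcal Z}\le1\Big\}.$$
Let $G_t=P_2^{B-t}/2$ and $\mathcal Z_0=\mathcal M$. In phase $t=1,\dots,B$:

1. If $t=1$, pull each arm $\lceil T/(2Bn)\rceil$ times. Otherwise take $\boldsymbol\tau$ attaining $G(\mathcal Z_{t-1})$, and pull each arm $e$ exactly $\lceil T\tau_e/(2BG(\mathcal Z_{t-1}))\rceil$ times.
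2. Sort $\mathcal Z_{t-1}$ by decreasing empirical reward. Let $\mathcal Z_t$ be the longest prefix with $G(\mathcal Z_t)\le G_t$.
3. If $\mathcal Z_t$ has one member, return it.

A family with at least two members has $G\ge2/\pi>G_B$, so the algorithm returns by phase $B$. It may take exponential time.

### 3.1 Analysis

**Main result.** The better of the two algorithms is optimal, up to factors polynomial in $B$ and $\log n$.

**Theorem 1.** *For all $n\ge2$, $B\ge2$ and $L\ge8B^3\lceil\log_2n\rceil$,*
$$\frac{P}{CB^{12}\log^8n}\ \le\ \Psi(n,L,B)\ \le\ CB\log(nB)\,P.$$

The upper bound needs no lower limit on $L$. It follows from the next theorem.

**Theorem 2.** *Let $B\ge2$ and $T\ge2Bn$. Both algorithms use at most $T$ pulls.*

*(a) If $\mathrm{width}(\mathcal M)\le L\le\sqrt n$, Algorithm 1 errs with probability at most $2nB\exp\big(-T/(26BP_1\Gamma)\big)$.*

*(b) For every class, Algorithm 2 errs with probability at most $3B\exp\big(-T/(805BP_2\Gamma)\big)$.*

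**Remarks.** Algorithm 1 samples all active arms equally, as CGapKill does. For $8B^3\lceil\log_2n\rceil\le L\le n^{1/(B+2)}$, Theorem 1 says that no experimental design improves its worst-case overhead by more than a factor $\tilde O(1)$.

## 4 Lower Bound

**Theorem 3.** *Let $n\ge2$, $B\ge2$ and $L\ge8B^3\lceil\log_2n\rceil$. There is a class on $n$ arms, of width at most $L$, with the following property. For every $T\ge1$ and every $B$-phase algorithm with budget $T$, some $\boldsymbol w$ satisfies*
$$\Pr[\mathsf{Out}\ne M_*]>\frac14,\qquad \Gamma\le CB^{12}\log^8n\cdot\frac TP,\qquad \Gamma\le CB^5\log^4n\cdot\mathbf H.$$

By Theorem 2(b), the same instances can be solved with $\tilde O(\mathbf H+n)$ samples in $O(\log n)$ phases. We describe the construction here and analyze it in Appendix B.

**Parameters.** Let $r=\lceil\log_2n\rceil$, and identify the field $\mathbb F$ of order $2^r$ with $\{0,1\}^r$. For positive integers $h$ and $s$, set
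$$d=4Bh,\qquad k=d-2h-3,\qquad m=d^3s,\qquad m_i=ms^{B-i},\qquad N_i=m(ds)^{B-i}.$$
We will choose $h$ and $s$ so that
$$4rd^{B+2}s^B\le n.\tag{2}$$
We can then fix distinct nonzero $\alpha_1,\dots,\alpha_d\in\mathbb F$, and sets $A_i\subseteq\mathbb F$ of size $m_i$ for $i\in[B]$.

**Arms.** Take a complete $d$-ary tree with leaves at level $1$ and root at level $B$. A node $v$ at level $i$ owns one *cell* $(v,j)$ for each address $j\in A_i$, so level $i$ has $N_i$ cells. A cell consists of $2r$ arms $(v,j,\ell,\beta)$, where $\ell\in[r]$ and $\beta\in\{0,1\}$. By (2), this uses at most $4rN_1\le n$ arms. Any remaining arms belong to no feasible set.

A *labeling* gives each node $v$ at level $i$ an address $x_v\in A_i$ and a symbol $y_v\in\mathbb F$. We identify it with the set of all arms $(v,x_v,\ell,y_v(\ell))$.

**Feasible sets.** Let $(x_c,y_c)_{c\in[d]}$ be the labels of the children of a node $u$. This vector is *locked* onto a polynomial $f=\sum_jf_jX^j$ over $\mathbb F$ of degree at most $k+2$ if
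$$f_1=\sum_cx_c,\qquad f_2=\sum_c\alpha_cx_c,\qquad |\{c:y_c\ne f(\alpha_c)\}|<h.\tag{3}$$
The *rule at $u$* says that if the labels of its children are locked onto $f$, then $x_u=f_0$. The class $\mathcal M$ consists of the labelings that obey the rule at every internal node.

The first two conditions in (3) keep the width small, because changing one child's address unlocks a locked vector.

**Rewards.** Give every node an independent uniform address $x_v^*$, and call $(v,x_v^*)$ its *planted* cell. For each internal node $u$, with children indexed by $c$, let
$$f_u(X)=x_u^*+\Big(\sum_cx_c^*\Big)X+\Big(\sum_c\alpha_cx_c^*\Big)X^2+X^3g_u(X),$$
where the $g_u$ are independent uniform polynomials of degree less than $k$. The planted cell of the $c$-th child of $u$ stores the symbol $f_u(\alpha_c)$. Every other cell, including the planted cell of the root, stores an independent uniform symbol.

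Set
$$a_i=\sqrt{\frac{N_i}{576\,rB^3T}}\qquad(0\le i\le B).$$
At level $i$, arm $(v,j,\ell,\beta)$ has mean $a_i$ if $\beta$ is the $\ell$-th bit stored in its cell, and mean $0$ otherwise. Finally, subtract $ha_0$ from the mean of every arm in a non-planted leaf cell.

Informally, the first phase locates the planted leaf cells. Reading those cells locates the planted cells at level 2, and so on. After $B$ phases the learner may know the root's address, but has no phase left to read its symbol.

## 5 Extensions

### 5.1 The Error Exponent

As $T$ grows with the instance fixed, the cost of union bounds becomes negligible, and the natural benchmark for $-\log\Pr[\mathsf{Out}\ne M_*]$ is $T/\rho$. The price of $B$ phases then has a different exponent.

**Theorem 4.** *Let $B\ge2$ and $P_3=n^{2/(B+1)}$.*

*(a) For every class and every $T\ge2Bn$, some $B$-phase algorithm with budget $T$ errs on each $\boldsymbol w$ with probability at most $B|\mathcal M|\exp\big(-T/(8BP_3\rho)\big)$.*

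*(b) If $n\ge2^{B+4}$, there are a class on $n$ arms and a finite set of mean vectors with the following property. For every $T$, every $B$-phase algorithm with budget $T$ errs on one of these vectors with probability at least $\frac14\exp\big(-5120\,BT/(P_3\rho)\big)$.*

Theorem 4 concerns classes of unrestricted width. We do not determine the dependence on width in this regime.

## References

[1] Anonymous. Pure exploration of combinatorial bandits. Manuscript. See also S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen, Combinatorial pure exploration of multi-armed bandits, *NIPS*, 2014.

[2] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*, 2017.

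[5] A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: From probing attacks to noisy leakage. In *EUROCRYPT*, 2014.

[6] N. Karpov and Q. Zhang. Batched coarse ranking in multi-armed bandits. In *NeurIPS*, 2020.

[7] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

[8] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[9] R. J. McEliece and D. V. Sarwate. On sharing secrets and Reed–Solomon codes. *Communications of the ACM*, 1981.

[10] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[11] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[12] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*, 2019.

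[13] A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

# A Proof of Main Result

## A.1 Preparatory Lemmas

**Lemma 1.** *Let $\|\cdot\|$ be a maximum of finitely many absolute values of linear forms, and let $\boldsymbol\xi$ have independent centered Gaussian coordinates. Then $\mathbb E\|\boldsymbol\xi\|$ is nondecreasing in each variance. If $\mathbb E\|\boldsymbol\xi\|\le\mu$, then for all $u>0$,*
$$\Pr[\|\boldsymbol\xi\|\ge u]\le2\exp\big(-u^2/(4\pi\mu^2)\big).$$

*Proof.* By Jensen's inequality, adding independent centered noise cannot decrease the expectation. This gives the first claim.

Each linear form has standard deviation at most $\mu\sqrt{\pi/2}$. The maximum of finitely many centered jointly Gaussian variables with variances at most $\sigma^2$ exceeds its mean by $z$ with probability at most $\exp(-z^2/(2\sigma^2))$ [3, Theorem 5.8]. For $u\ge2\mu$, take $z=u/2$. For $u<2\mu$, the claimed bound exceeds one. □

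**Lemma 2.** *If $\sigma_e\in(0,\infty]$ satisfy $\sum_{e\in M\triangle M_*}\sigma_e\le\mathrm{gap}(M)$ for all $M\in\mathcal M$, then $\Gamma\le2\log(2n)\sum_e\sigma_e^{-2}$.*

*Proof.* Take $\tau_e=2\log(2n)/\sigma_e^2$. Then $\|\boldsymbol\xi_{\boldsymbol\tau}\|_{\boldsymbol w}\le\max_{e:\sigma_e<\infty}|\xi_{\boldsymbol\tau}(e)|/\sigma_e$. The expectation of the right side is at most one, since the largest of $n$ absolute standard Gaussians has mean at most $\sqrt{2\log(2n)}$. □

*Proof of Fact 1.* An allocation feasible for $\rho$ has $\tau_e\ge\Delta_e^{-2}$ for every $e$. Since $\mathbb E|\mathcal N(0,1)|=\sqrt{2/\pi}$, multiplying an allocation feasible for $\Gamma$ by $\pi/2$ makes it feasible for $\rho$.

Now let $L=\mathrm{width}(\mathcal M)$. Apply (1) to $M\ne M_*$ and $M_*$. We have
$$\mathrm{gap}(M)=\mathrm{gap}(M\triangle b)+\mathrm{gap}(M_*\triangle b),$$
and $\Delta_e\le\mathrm{gap}(M_*\triangle b)$ for each $e\in b$. Induction on $|M\triangle M_*|$ gives $\sum_{e\in M\triangle M_*}\Delta_e\le L\,\mathrm{gap}(M)$. Apply Lemma 2 with $\sigma_e=\Delta_e/L$. □

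The next lemma restates the exchange argument of [1].

**Lemma 3.** *Split a class of width at most $L$ into two nonempty parts $\mathcal M^+$ and $\mathcal M^-$ according to membership of an arm $e$. Then*
$$g_e(\boldsymbol v)=\max_{M\in\mathcal M^+}v(M)-\max_{M\in\mathcal M^-}v(M)$$
*satisfies $|g_e(\boldsymbol v)-g_e(\boldsymbol v')|\le L\|\boldsymbol v-\boldsymbol v'\|_\infty$.*

*Proof.* Let $M$ maximize $v$ over $\mathcal M^+$, and let $M'$ maximize $v'$ over $\mathcal M^-$. Take $b$ from (1). Then $M\triangle b\in\mathcal M^-$ and $M'\triangle b\in\mathcal M^+$, so
$$g_e(\boldsymbol v)\le v(b\cap M)-v(b\cap M'),\qquad g_e(\boldsymbol v')\ge v'(b\cap M)-v'(b\cap M').$$
Subtract, and then interchange $\boldsymbol v$ and $\boldsymbol v'$. □

## A.2 Proof of Theorem 2

Each phase of either algorithm uses at most $T/(2B)+n\le T/B$ pulls. Let $\boldsymbol\tau^*$ attain $\Gamma$. In each phase we condition on the past, assume that $M_*$ has survived, and write $\boldsymbol\xi=\bar{\boldsymbol w}-\boldsymbol w$. Unsampled arms affect no comparison, so we set $\xi(e)=0$ on them.

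**Part (a).** The class $\mathcal M_t$ has width at most $L$, because an exchange between two of its members changes only active arms.

Let $t<B$ and $\eta^2=n_t/(4L^2\mathbf H)$. Since $L^2n_{t-1}/n_t=P_1$, the Gaussian tail bound and Fact 1 give
$$\Pr[\|\boldsymbol\xi\|_\infty>\eta]\le2n\exp\Big(-\frac{T}{16BP_1\mathbf H}\Big)\le2n\exp\Big(-\frac{T}{8\pi BP_1\Gamma}\Big).$$

Suppose that $\|\boldsymbol\xi\|_\infty\le\eta$. An active arm on which all of $\mathcal M_t$ agrees has $\hat\Delta_e=\infty$ and cannot be decided wrongly. For any other active arm, apply Lemma 3 to $\mathcal M_t$, with $M_*\in\mathcal M^+$. This gives
$$g_e(\bar{\boldsymbol w})\ge\Delta_e-L\eta,\qquad \hat\Delta_e=|g_e(\bar{\boldsymbol w})|.$$
If $e\in M_t\triangle M_*$, then $g_e(\bar{\boldsymbol w})\le0$, so $\hat\Delta_e\le L\eta$. Every arm with $\hat\Delta_e\le L\eta$ has $\Delta_e\le2L\eta$, and there are at most $4L^2\eta^2\mathbf H=n_t$ such arms. All of them stay active, so $M_*\in\mathcal M_{t+1}$.

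In the last phase, $n_{B-1}=P_1$. Since $\tau_e^*\le\Gamma$, each active arm receives at least $\kappa\tau_e^*$ pulls, where $\kappa=T/(2BP_1\Gamma)$. Thus $\mathbb E\|\boldsymbol\xi\|_{\boldsymbol w}\le\kappa^{-1/2}$. An error requires $\|\boldsymbol\xi\|_{\boldsymbol w}\ge1$, which has probability at most $2\exp(-T/(8\pi BP_1\Gamma))$ by Lemma 1. Sum over the phases and use $8\pi<26$.

**Part (b).** Put $\kappa=T/(2BP_2\Gamma)$ and $\varepsilon_t^2=G_t/(4\Gamma)$. If every set in $\mathcal Z$ has gap at most $\varepsilon_t$, then $\|\cdot\|_{\mathcal Z}\le2\varepsilon_t\|\cdot\|_{\boldsymbol w}$, and so $G(\mathcal Z)\le G_t$. Hence $M_*$ is eliminated in phase $t$ only if some $M\in\mathcal Z_{t-1}$ satisfies
$$\xi(M)-\xi(M_*)\ge\mathrm{gap}(M)>\varepsilon_t.\tag{4}$$

For $t\ge2$, we have $\mathbb E\|\boldsymbol\xi\|_{\mathcal Z_{t-1}}\le\sqrt{2BG_{t-1}/T}=2\varepsilon_t/\sqrt\kappa$. By Lemma 1, (4) has probability at most $2\exp(-\kappa/(16\pi))$.

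For $t=1$, let $U=\{e:\tau_e^*>P_2\Gamma/n\}$, so that $|U|\le n/P_2$. Write $\boldsymbol\xi=\boldsymbol\xi'+\boldsymbol\xi''$, with $\boldsymbol\xi'$ supported on $U$ and $\boldsymbol\xi''$ supported outside $U$. Every arm is pulled at least $\kappa P_2\Gamma/n$ times. Using $(n/P_2)^3=2G_1$, we obtain
$$\mathbb E\|\boldsymbol\xi''\|_{\boldsymbol w}\le\kappa^{-1/2},\qquad \mathbb E\|\boldsymbol\xi'\|_1\le\frac{(n/P_2)^{3/2}}{\sqrt{\kappa\Gamma}}=\varepsilon_1\sqrt{8/\kappa}.$$
Event (4) requires $\|\boldsymbol\xi''\|_{\boldsymbol w}\ge1/2$ or $\|\boldsymbol\xi'\|_1\ge\varepsilon_1/2$. By Lemma 1, its probability is at most $4\exp(-\kappa/(128\pi))$. Sum over the phases, using $2B+2\le3B$ and $256\pi<805$. □

## A.3 Proof of Theorem 1

For the upper bound, use Theorem 2(a) when $L\le n^{1/(B+2)}$, and Theorem 2(b) otherwise. For the lower bound, let $Q\le P/(CB^{12}\log^8n)$. Theorem 3 gives a class on which every algorithm errs with probability above $1/4$ on some instance with $Q\Gamma\le T$. □

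# B Proof of Lower Bound

## B.1 The Width of the Class

**Lemma 4.** *If two locked vectors differ in at most two children, then they are locked onto the same polynomial and have the same addresses. In particular, a vector is locked onto at most one polynomial.*

*Proof.* The two polynomials disagree on at most $2(h-1)+2=2h$ of the points $\alpha_c$. They therefore agree on at least $k+3$ points, and are equal. The difference $\boldsymbol z$ of the address vectors has at most two nonzero entries, and satisfies $\sum_cz_c=\sum_c\alpha_cz_c=0$. Since the $\alpha_c$ are distinct, $\boldsymbol z=0$. □

**Lemma 5.** *We have $\mathrm{width}(\mathcal M)\le2rB^2d$.*

*Proof.* Fix two feasible labelings. To *swap* a set of nodes means to exchange their labels between the two labelings. Call a node *split* if its two addresses differ. Swapping a node that is not split has no effect on the rule at that node.

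**Local step.** Let $u$ be internal, and let $v$ be $u$ or one of its children. We claim that some set $S_0\ni v$, consisting of nodes among $u$ and its children, has two properties:

- swapping $S_0$ preserves the rule at $u$ in both labelings;
- $S_0\setminus\{v\}$ contains at most one split child of $u$.

If at most one child other than $v$ is split, take $u$ and all its children. Otherwise choose distinct split children $c_1,c_2\ne v$, and consider the sets $\{v\}$, $\{v,c_1\}$ and $\{v,c_2\}$. In either labeling, the three resulting child vectors have distinct address vectors and differ pairwise in at most two children. By Lemma 4, at most one of them is locked. Hence one of the three choices leaves both labelings unlocked at $u$. This proves the claim.

Call a subset of the subtree of $u$ *safe at $u$* if swapping it preserves all rules in that subtree, in both labelings.

**Going down.** Every node $v$ at level $i$ lies in a set $S(v)$ that is safe at $v$ and has at most $1+(i-1)d$ nodes. For a leaf, take $\{v\}$. Otherwise apply the local step with $u=v$, and add $S(c)$ if $S_0$ contains a split child $c$.

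**Going up.** Suppose that $S$ is safe at $v$, and let $u$ be the parent of $v$. If $v\notin S$, then $S$ is already safe at $u$. Otherwise apply the local step to $u$ and $v$. Add $S_0$ to $S$, together with $S(c)$ if $S_0$ contains a split child $c\ne v$. The result is safe at $u$, and at most $Bd$ nodes were added.

Now let $e$ be an arm on which the two labelings differ, and let $v$ be its node. Start from $S(v)$ and go up to the root. This gives a set of at most $B^2d$ nodes, containing $v$, whose swap keeps both labelings feasible. Each node accounts for at most $2r$ changed arms, so (1) holds. □

## B.2 The Complexity of the Instances

**Lemma 6.** *For every outcome of the construction, the unique optimum selects the planted cells and their stored symbols. Moreover,*
$$\Gamma\le Cr^5B^8T/m\qquad\text{and}\qquad \mathbf H\ge576\,rB^3T/m.$$

*Proof.* Let $M_*$ denote the planted labeling. The children of each internal node $u$ are locked onto $f_u$, so $M_*$ is feasible. It collects the largest possible reward, $ra_i$, at each node of level $i$.

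Fix a feasible $M$. Call a node *displaced* if its address differs from $x_v^*$. Call it *corrupted* if it has the planted address but not the stored symbol. Let $p_i$ and $q_i$ count the displaced and corrupted nodes at level $i$. Then
$$\mathrm{gap}(M)\ge ha_0p_1+\sum_ia_iq_i.$$

Suppose that $u$ has no displaced child and fewer than $h$ corrupted children. Its children are then locked onto $f_u$, so $u$ is not displaced. Therefore $p_{i+1}\le p_i+q_i/h$. Since the $a_i$ decrease, it follows that for every $i$,
$$ha_{i-1}p_i\le\mathrm{gap}(M),\qquad a_iq_i\le\mathrm{gap}(M).\tag{5}$$
In particular, the optimum is unique.

At level $i$, put $\sigma_e=a_i/(4rB)$ in planted cells, and use the larger value $\sigma_e=ha_{i-1}/(4rB)$ in all other cells. Unused arms get $\sigma_e=\infty$. By (5), level $i$ contributes at most
$$\frac{2r(a_iq_i+ha_{i-1}p_i)}{4rB}\le\frac{\mathrm{gap}(M)}B$$
to $\sum_{e\in M\triangle M_*}\sigma_e$. So Lemma 2 applies. We have
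$$\sum_e\sigma_e^{-2}\le32r^3B^2\sum_{i=1}^B\Big(\frac{d^{B-i}}{a_i^2}+\frac{N_i}{h^2a_{i-1}^2}\Big)=32\cdot576\,r^4B^5T\sum_{i=1}^B\Big(\frac1{m_i}+\frac1{h^2ds}\Big).$$
Since $m_i\ge m$ and $h^2ds=m/(16B^2)$, the last sum is at most $17B^3/m$. This bounds $\Gamma$.

Finally, flipping one bit of the root's symbol preserves feasibility and costs $a_B$. Hence $\mathbf H\ge a_B^{-2}$. □

## B.3 The Root Stays Hidden

**Lemma 7.** *On the random instance, every $B$-phase algorithm with budget $T$ succeeds with probability at most $1/2$.*

*Proof.* **Step 1: replacing noise by erasures.** Suppose that, in one phase, a cell at level $i$ receives $\nu$ pulls, of which $\nu_\ell$ go to bit position $\ell$. The two possible laws of the rewards at that position are Gaussians with identity covariance, whose means are at distance $a_i\sqrt{\nu_\ell}$. The minimum of their densities therefore has mass at least $1-a_i\sqrt{\nu_\ell}/2$.

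The product of these minima lies below the density of the cell's rewards, whatever symbol the cell stores. Its mass is $1-\theta$, where
$$\theta\le\sum_\ell a_i\sqrt{\nu_\ell}/2\le a_i\sqrt{r\nu}/2.$$

We may thus generate the rewards as follows. With probability $\theta$, *open* the cell, read its symbol, and sample from the normalized remainder of its density. Otherwise sample from the normalized common part, without reading the symbol. For a leaf, both densities also depend on whether the cell is planted, but $\theta$ does not.

Let $O_v$ be the number of distinct cells of $v$ that are ever opened. Cauchy–Schwarz over the $BN_i$ pairs of a phase and a cell gives
$$\sum_{v\text{ at level }i}\mathbb E O_v\le\frac{a_i}2\sqrt{rBN_iT}=\frac{N_i}{48B}.\tag{6}$$

**Step 2: publishing addresses.** A node is *hit* once its planted cell has been opened. A node is *broken* once more than $k$ of its children have been hit.

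In phase $t$, after the cells to open have been chosen, we record their symbols and whether they are planted. We then *publish* the planted addresses of

- all nodes at level $t$;
- all hit nodes;
- all broken nodes and their children.

The rewards of the phase are drawn last. The leaves are published in phase 1, so the law of these rewards depends only on recorded information. The *history* consists of the pull counts, the openings, the recorded information and the rewards.

We claim that, given the history before a phase, the address of each unpublished node is uniform over its unopened cells. Consider the likelihood of the history as a function of the planted addresses. Apart from factors that do not depend on them, it is the product of two terms. The first is the indicator that the addresses agree with the record. The second is the probability that the opened cells store their recorded symbols.

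The second term factors over sibling groups and the root, and the root's factor is constant. Given the addresses, any $k$ of the values $f_u(\alpha_c)$ are independent and uniform, because $g_u$ is uniform and the $\alpha_c$ are distinct and nonzero. So if $u$ is not broken, the factor for its children does not depend on the addresses. If $u$ is broken, that factor depends only on published addresses. The posterior is therefore uniform on the consistent assignments, which form a product set. This proves the claim.

**Step 3: few nodes are hit by chance.** Call a node *lucky* if it is hit in a phase at whose start it was unpublished. Let $v$ be at level $i$. While $v$ is unpublished and at most half its cells have been opened, a phase that opens $o$ new cells hits it with probability at most $2o/m_i$. Hence
$$\Pr[v\text{ is lucky}]\le\Pr[O_v>m_i/2]+\frac{2\,\mathbb EO_v}{m_i}\le\frac{4\,\mathbb EO_v}{m_i}.$$
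By (6), the number $\Lambda_i$ of lucky nodes at level $i$ satisfies
$$\mathbb E\Lambda_i\le d^{B-i}/(12B).\tag{7}$$

**Step 4: hitting the root requires luck.** Recursively, call a node *covered* if it is lucky or has more than $k$ covered children. We show by induction on $i$ that a node $u$ at level $i+1$ is covered if it is broken by the end of phase $i$.

Let $t\le i$ be the phase in which $u$ becomes broken. Take a child $v$ that was first hit in a phase $t'\le t$. If $v$ is not lucky, it was published before phase $t'$. At that time $v$ had not been hit, $u$ was not broken, and phase $i$ had not begun. The only remaining cause is that $v$ itself was broken by the end of phase $i-1$. This is impossible for $i=1$, and for $i>1$ it makes $v$ covered by induction. Thus more than $k$ children of $u$ are covered, which completes the induction.

Likewise, if the root is hit within $B$ phases, then it is lucky or was broken by the end of phase $B-1$. In either case it is covered.

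If the root is covered, induction on the tree gives $\sum_i\Lambda_i(k+1)^{-(B-i)}\ge1$. Since $k+1\ge d(1-1/B)$, Markov's inequality and (7) yield
$$\Pr[\text{the root is hit}]\le\frac1{12B}\sum_{i=1}^B\Big(1-\frac1B\Big)^{-(B-i)}\le\frac{\exp(1)}{12}<\frac14.$$

If the root is not hit, its planted symbol is still uniform given the history. Returning $M_*$ requires naming that symbol. The success probability is therefore at most $1/4+2^{-r}\le1/2$, since (2) forces $r\ge2$. □

## B.4 Proof of Theorem 3

Let $n'=n/(4r)$ and $D=\min\{L/(2rB^2),\ (n')^{1/(B+2)}\}$.

**Case (1): $D\ge4B$.** Let $d$ be the largest multiple of $4B$ not exceeding $D$, and let $s=\lfloor(n'/d^{B+2})^{1/B}\rfloor\ge1$. Then (2) holds, and Lemma 5 gives width at most $L$. Since $d\ge D/2$,
$$m=d^3s\ge\frac18(n')^{1/B}D^{2-2/B}\ge\frac{P}{128\,r^3B^4}.$$
By Lemma 7, some outcome of the construction makes the algorithm err with probability at least $1/2$. Lemma 6 gives both bounds on $\Gamma$.

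**Case (2): $D<4B$.** The assumption on $L$ forces $(n')^{1/(B+2)}<4B$, so $P\le256\,rB^3$. Take $\mathcal M=\{\emptyset,\{1\}\}$, with $w(1)=\pm1/(2\sqrt T)$ and all other means zero. Then $\mathbf H=4T$ and $\Gamma=8T/\pi$, so both bounds on $\Gamma$ hold. The two laws of $T$ samples from arm 1 have total variation distance at most $1/\sqrt{2\pi}<1/2$. Hence the error probability exceeds $1/4$ for one of the signs. □

# C Proof of Extension Results

## C.1 Upper Bound (Theorem 4(a))

Run Algorithm 2 with $G_t=P_3^{B-t}/2$ and with
$$G(\mathcal Z)=\min\Big\{\sum_e\tau_e:\ \sum_{e\in M\triangle M'}\frac1{\tau_e}\le1\ \text{ for all }M,M'\in\mathcal Z\Big\}.$$
A family with at least two members has $G\ge1$, so the algorithm returns by phase $B$.

Since $M\triangle M'\subseteq(M\triangle M_*)\cup(M'\triangle M_*)$, a family whose gaps are at most $\varepsilon$ has $G\le2\varepsilon^2\rho$. Eliminating $M_*$ therefore again requires (4), now with $\varepsilon_t^2=G_t/(2\rho)$. Fix $M\in\mathcal Z_{t-1}$ with $\mathrm{gap}(M)>\varepsilon_t$, and let $V$ be the variance of $\xi(M)-\xi(M_*)$.

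For $t\ge2$, we have $V\le2BG_{t-1}/T=4BP_3\rho\,\varepsilon_t^2/T$.

For $t=1$, Cauchy–Schwarz with the allocation attaining $\rho$ gives $|M\triangle M_*|\le\sqrt\rho\,\mathrm{gap}(M)$. Thus $V\le2Bn\sqrt\rho\,\mathrm{gap}(M)/T$, while $\mathrm{gap}(M)>\varepsilon_1=n/(2P_3\sqrt\rho)$.

In both cases, $\mathrm{gap}(M)^2/(2V)\ge T/(8BP_3\rho)$. The Gaussian tail bound and a union bound over sets and phases finish the proof. □

## C.2 Lower Bound (Theorem 4(b))

**Construction.** Let $d\ge2$ be the largest power of two with $8d^{B+1}\le n$. Put $m=d^2\ge P_3/16$, and $K_i=2d^{B-i}$ for $0\le i\le B$.

For $1\le i<B$, there is a binary code $c_i$ with $m$ words, length $K_i$ and distance at least $K_i/4$. To obtain it, concatenate two Hadamard codewords of length $d$ and repeat the result $d^{B-i-1}$ times. Let $c_B$ have the two words $00$ and $11$.

Level $i\in[B]$ has $m$ blocks. Each block has $K_i$ pairs of arms, one pair per bit position. This uses at most $8d^{B+1}$ arms. A feasible set is indexed by $(j_1,\dots,j_{B+1})\in[m]^B\times[2]$. At level $i$, it takes the $K_i$ arms of block $j_i$ that spell $c_i(j_{i+1})$.

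Choose an index $\boldsymbol j^*$ uniformly. The arms of its set have mean $1$. Arms at level 1 outside block $j_1^*$ have mean $-d$. All other arms have mean $0$.

**Complexity.** At level $l$, put $\tau_e=80/K_l$ in block $j_l^*$, and $\tau_e=80/(mK_l)$ elsewhere. Suppose that the index of $M$ first differs from $\boldsymbol j^*$ at position $i+1$, where $0\le i\le B$. Then $\mathrm{gap}(M)\ge K_i/4$. Using $mK_l^2=K_{l-1}^2$, we get
$$\sum_{e\in M\triangle M_*}\frac1{\tau_e}\le\frac2{80}\Big(K_i^2+\sum_{l>i}mK_l^2\Big)\le\frac2{80}\cdot\frac73K_i^2\le\mathrm{gap}(M)^2.$$
So the optimum is unique, and $\rho\le\sum_e\tau_e\le320B$.

**Change of measure.** Let $\mathbb P$ be the joint law of $\boldsymbol j^*$ and the run of the algorithm. Define $\mathbb Q$ in the same way, except that during phase $t$ the arms of $M_*$ at levels $i\ge t$ have mean $0$.

Under $\mathbb Q$, the law of the rewards in the first $t$ phases depends on $\boldsymbol j^*$ only through $j_1^*,\dots,j_t^*$. The output is thus independent of $j_{B+1}^*$, and is wrong with probability at least $1/2$.

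For the same reason, the pull counts in phases $1,\dots,i$ are independent of $j_i^*$ under $\mathbb Q$. In expectation, a fraction $1/m$ of the level-$i$ pulls in those phases falls in block $j_i^*$. Each pull with an altered mean contributes $1/2$ to the divergence, so the chain rule gives $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le T/(2m)$.

Let $p=\mathbb P[\mathsf{Out}\ne M_*]$. By data processing,
$$\tfrac12\log(1/p)-\log2\le T/(2m),$$
so $p\ge\frac14\exp(-T/m)$. Some value of $\boldsymbol j^*$ has at least this error probability. Since $m\ge P_3/16$ and $\rho\le320B$, we have $1/m\le5120\,B/(P_3\rho)$, which proves the claim. □
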